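# The Price of Robust Aggregation in Deep Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation protects a graph neural network against adversarial edges, but it has been observed to increase the network's vulnerability to attribute perturbations. We prove that this conflict is inherent and determine its size. Consider any network that carries $d$-dimensional features over $L$ hops of a regular tree, and whose error stays bounded when a fixed fraction $\epsilon<1/2$ of the edges at every node is adversarial. The smallest Lipschitz constant it can have with respect to the features is $\Theta(\min\{\sqrt d,\sqrt{L/\log L}\})$, whereas mean aggregation has constant 1. As $L\to\infty$, the optimum converges to an explicit number $\lambda_d\sim\sqrt{2d/\pi}$, even if only one edge per node is adversarial. The lower bounds assume nothing about the architecture. A new estimator, the Soft Center, attains the dimension-free rate on every weighted graph. The usual design, which repeats one translation equivariant aggregation function, fares worse. It is stable uniformly in depth only if it acts coordinate-wise, and its Lipschitz constant grows exponentially if it is robust and orthogonally equivariant.

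## 1 Introduction

Graph neural networks (GNNs) can be attacked through their edges and through their node attributes. Geisler, Zügner and Günnemann [1] traced the first weakness to the aggregation step, in which an inserted edge acts as an outlier. They replaced the mean by the Soft Medoid, proved that it has breakdown point $1/2$, and obtained large gains against structure attacks.

Their experiments also revealed a side effect. On Cora ML, their most robust model raised the accumulated certifications against edge perturbations from 1.98 to 5.60. It lowered those against attribute perturbations from 5.80 to 2.90. They saw this pattern across architectures. Moreover, their theory concerns a single aggregation, although their motivation is that distortions build up from layer to layer. This leaves a basic question open: how sensitive to its attributes must a deep network be if it withstands adversarial edges in every layer?

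We answer this question for all architectures at once. The optimal sensitivity grows like $\sqrt{L/\log L}$ in the depth $L$ until it saturates at order $\sqrt d$, and we find the saturation level exactly. Neither larger width, learned weights, attention nor unlimited computation can avoid this growth.

The optimal construction differs from existing defenses. It does not replace a neighborhood by a robust location estimate after each hop. It propagates distances robustly, propagates weights by ordinary diffusion, and estimates a location once at the end. We show that the layer-by-layer alternative is exponentially worse for every orthogonally equivariant robust aggregation function.

## 2 Robust aggregation over many layers

Throughout, $n$ and $m$ are integers with $1\le m<n/2$, and $\epsilon=m/n$. We write $\|\cdot\|$ for the Euclidean norm, and $c_0,C$ for positive absolute constants whose values may change.

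Unrolling $L$ message passing steps with $n$ inputs each gives a rooted $n$-ary tree with leaf set $\Omega=\{1,\dots,n\}^L$. The leaves carry features $\mathbf X=(\mathbf x_i)_{i\in\Omega}$ in $\mathbb R^d$. A *network* is an arbitrary map $F:(\mathbb R^d)^\Omega\to\mathbb R^d$, representing the output at the root. Its *sensitivity* to attribute perturbations is

$$\operatorname{Lip}(F)=\sup_{\mathbf X\ne\mathbf X'}\frac{\|F(\mathbf X)-F(\mathbf X')\|}{\|\mathbf X-\mathbf X'\|_\infty},\qquad \|\mathbf X\|_\infty=\max_i\|\mathbf x_i\|. \tag{1}$$

A structure attack starts from an $(n-m)$-ary tree and inserts $m$ edges at each internal vertex. Every inserted edge leads to a subtree with arbitrary features. Accordingly, a *clean set* is the leaf set of a subtree that contains the root and retains $n-m$ children at each of its internal vertices. We call $F$ *robust* if

$$\sup\big\{\|F(\mathbf X)-\mathbf c\| : \mathbf c\in\mathbb R^d,\ \mathbf x_i=\mathbf c\text{ for all } i\text{ in some clean set}\big\}<\infty. \tag{2}$$

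This is a weak form of the breakdown guarantee, since it asks for bounded error only when all clean leaves agree. It holds if every layer uses a translation equivariant estimator whose bias is bounded in terms of the spread of its $n-m$ clean inputs, such as the Medoid. The quantity we study is

$$K(d,L,n,m)=\inf\{\operatorname{Lip}(F):F\text{ is robust}\}.$$

Any two clean sets intersect, but each contains only a fraction $(1-\epsilon)^L$ of the leaves. The clean data are therefore a tiny minority, and a high-breakdown estimator applied directly to the leaves fails.

We define our estimator in a more general setting. Let $\Omega$ be a finite set with a probability vector $\mu$. Let $\mathcal S$ be a nonempty family of subsets, again called clean, such that for some $k\ge1$

$$S\cap S'\neq\emptyset\quad\text{and}\quad\mu(S)\ge e^{-k}\qquad\text{for all }S,S'\in\mathcal S. \tag{3}$$

Fix an integer $1\le M\le k$ and put $\beta=k/M$. Each point gets a score, and $M$ quantiles of the scores serve as candidate scales:

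$$\rho_i=\min_{S\in\mathcal S}\max_{l\in S}\|\mathbf x_l-\mathbf x_i\|,\qquad R_j=\min\big\{r\ge0:\mu(\rho\le r)\ge e^{-(M+1-j)\beta}\big\},\quad 1\le j\le M. \tag{4}$$

If $R_1=0$, then $\mathbf X$ is constant on a clean set. That constant is unique by (3), and we output it. Otherwise, we put $r_j=2R_j$ and compute a smoothed center of the points with score below $r_j$:

$$\mathbf y_j=\arg\min_{\mathbf y\in\mathbb R^d}\ \sum_{i\in\Omega}\mu_i\Big(1-\frac{\rho_i}{r_j}\Big)_+^{8\beta}\exp\Big(\frac{\beta\|\mathbf y-\mathbf x_i\|^2}{r_j^2}\Big). \tag{5}$$

Finally, we softly select the first scale that is followed by a gap. Let $\theta_j$ be $R_{j+1}/R_j-2$, clipped to $[0,1]$, and set

$$\mathbf z_M=\mathbf y_M,\qquad \mathbf z_j=\theta_j\mathbf y_j+(1-\theta_j)\mathbf z_{j+1}\quad(j<M). \tag{6}$$

The *Soft Center* is $t_{\rm SC}(\mathbf X)=\mathbf z_1$. Like the Soft Medoid, it is orthogonally and translation equivariant, and it lies in the convex hull of the data.

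## 3 Sensitivity analysis

For $\mathbf u$ uniform on the unit sphere of $\mathbb R^d$, let

$$\lambda_d=d\,\mathbb E|u_1|.$$

This is the projection constant of Euclidean space. It satisfies $\sqrt{2d/\pi}\le\lambda_d\le\sqrt d$ and $\lambda_d\sim\sqrt{2d/\pi}$.

**Theorem 1.** *Let $d,L\ge1$ and $1\le m<n/2$. Put $\epsilon=m/n$, $\kappa=\epsilon L+3$ and $\Psi=\min\{\sqrt d,\sqrt{\kappa/\log\kappa}\}$.*

*(a) We have*
$$\frac{c_0\,\Psi}{\sqrt{\log(1/\epsilon)}}\ \le\ K(d,L,n,m)\ \le\ C\,\Psi.$$
*In particular, $K=\Theta(\min\{\sqrt d,\sqrt{L/\log L}\})$ for fixed $\epsilon$ and $L\ge2$.*

*(b) $K(d,L,n,m)$ is nondecreasing in $L$, and $\lim_{L\to\infty}K(d,L,n,m)=\lambda_d$.*

The limit in (b) does not depend on $n$ or $m$. In a very deep network, tolerating one bad edge among a million costs as much as tolerating almost half of them.

The dimension-free upper bound comes from the following lemma.

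**Lemma 1.** *Under (3), the Soft Center satisfies*
$$\operatorname{Lip}(t_{\rm SC})\le 1+168\sqrt{k/M}+16\cdot3^M.$$
*If $\|\mathbf x_i-\mathbf c\|\le\delta$ on a clean set, then $\|t_{\rm SC}(\mathbf X)-\mathbf c\|\le(1+4\cdot3^{M-1})\delta$.*

Both lower bounds rest on the fact that a robust network can merge many small partial solutions of an extension problem into one full solution.

**Lemma 2.** *Suppose that a robust network of depth $L$ has sensitivity at most $\Lambda$. Let $\mathcal M$ be a metric space, let $A\subseteq\mathcal M$ have at most $e^{\epsilon L}$ points, and let $f:A\to\mathbb R^d$. Assume that the restriction of $f$ to any set of at most $\lceil1/\epsilon\rceil$ points has a $\gamma$-Lipschitz extension to $\mathcal M$. Then $f$ has a $\gamma\Lambda$-Lipschitz extension to $\mathcal M$.*

The formal proofs are in Appendix A. We first outline them.

*Proof sketch.* Some scale among the $M$ candidates has slow growth: doubling the radius multiplies the mass by at most $e^\beta$. At such a scale, a perturbation of size $\delta$ changes the log-weights in (5) by about $\beta\delta/r_j$. A weighted mean could then move by $\beta\delta$. The minimizer moves by only $\sqrt\beta\,\delta$, because the Hessian of (5) is large in exactly those directions in which the weighted data are spread out. Selecting the scale costs $3^M$, so $M$ can be of order $\log k$.

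For Lemma 2, the root receives the list $A$, and each child drops an $\epsilon$ fraction of its parent's list. Every leaf ends with a short list and supplies an extension for it. Every point of $A$ survives on a clean set, so the network combines these extensions correctly. For (a), we apply this to a net of a sphere. For (b), we apply it to covering graphs of large girth, on which all small extension problems are solvable almost without loss. $\square$

We next compare this optimum with the standard design. The *$L$-fold stack* of $t:(\mathbb R^d)^n\to\mathbb R^d$ applies $t$ at every internal vertex of the tree. Let $\Lambda_L$ be its sensitivity. We say that $t$ *resists one outlier* if $\sup_{\mathbf z}\|t(\mathbf 0,\dots,\mathbf z,\dots,\mathbf 0)\|<\infty$ for every position of $\mathbf z$.

**Theorem 2.** *Let $t$ be translation equivariant.*

*(a) $\sup_L\Lambda_L<\infty$ if and only if, in some basis, each coordinate of $t$ is a nondecreasing function of the same coordinate of the inputs alone.*

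*(b) If $t$ resists one outlier, then $\sup_L\Lambda_L\ge\sqrt d$. The coordinate-wise median attains equality for $n\ge3$.*

*(c) If $t$ resists one outlier and is orthogonally equivariant, and $d\ge2$, then $\Lambda_L=\Lambda_1^L$ with $\Lambda_1\in(1,\infty]$.*

The proof is in Appendix B. For the Soft Medoid itself, $\Lambda_1=\infty$ at every finite temperature when $d\ge2$ and $n\ge3$. Indeed, $t_{\rm SM}(s\mathbf X)/s$ tends to the Medoid as $s\to\infty$ whenever the Medoid is unique. Any vertex of a regular $n$-gon becomes the unique Medoid when it is moved slightly inward, so this limit is not Lipschitz. Theorem 2(c) shows that repairing this defect within a layer would still leave exponential growth across layers.

These results have limits. The lower bounds concern networks that must transmit information over $L$ hops, and particular graphs may be easier than the tree. They bound worst-case sensitivity rather than classification accuracy. We also do not know whether the factor $\sqrt{\log(1/\epsilon)}$ in Theorem 1(a) can be removed as $\epsilon\to0$. On the other hand, that lower bound does not need unbounded outliers. It persists for features in the unit ball and a permitted error of $1/4$ (Appendix A.4).

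## 4 Computing the Soft Center on a graph

The family of clean sets is exponentially large, but it never has to be listed. Let $\mathbf A$ be a row-stochastic message passing matrix on a graph $(V,E)$, possibly already attacked, and let $0<\epsilon<1/2$.

Put $\mathcal S_v^0=\{\{v\}\}$. Let $\mathcal S_v^l$ consist of all unions $\bigcup_{w\in W}S_w$ with $\sum_{w\in W}\mathbf A_{vw}\ge1-\epsilon$ and $S_w\in\mathcal S_w^{l-1}$. Two admissible sets $W$ always intersect. By induction on $l$, the members of $\mathcal S_v^l$ therefore intersect pairwise, and each has mass at least $(1-\epsilon)^l$ under row $v$ of $\mathbf A^l$. Hence (3) holds for $\mathcal S_v^L$, with $\mu$ equal to row $v$ of $\mathbf A^L$ and $k=2\epsilon L+3$.

The scores in (4) obey the message passing recursion

$$\rho^0_v(i)=\|\mathbf x_v-\mathbf x_i\|,\qquad \rho_v^l(i)=\min\Big\{r:\sum_{w:\ \rho_w^{l-1}(i)\le r}\mathbf A_{vw}\ge1-\epsilon\Big\}.$$

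All scores and diffusion weights take $O(|V|^2d+L|V||E|)$ operations. Each node then solves $M$ smooth, strongly convex problems (5). This is a polynomial cost, although well above that of sparse message passing.

Choosing $M=1+\lfloor\frac13\log_3k\rfloor$ in Lemma 1 gives a guarantee against both kinds of attack.

**Corollary 1.** *On every graph and in every dimension, the Soft Center at each node has sensitivity at most $C\sqrt{k/\log k}$. Suppose that the nodes of a set $U$ have features within $\delta$ of $\mathbf c$, and that each of them places weight at least $1-\epsilon$ on $U$. Then the output at every node of $U$ is within $(1+4k^{1/3})\delta$ of $\mathbf c$, whatever the other edges and features are.*

For the second claim, induction shows that $U$ contains a member of $\mathcal S^L_v$ for each $v\in U$. With $M=1$, the sensitivity is $O(\sqrt k)$ and the error is at most $5\delta$ at every depth.

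## 5 Related work

Robust aggregation in GNNs was proposed in [1], where it is combined with graph diffusion [2]. It was developed further with the Soft Median [3] and with medians and trimmed means [4]. These works analyze the breakdown point of one aggregation. Mujkanovic et al. [5] evaluate defenses under adaptive attacks, and Abbahaddou et al. [6] give upper bounds on the feature sensitivity of specific architectures. Hopkins and Li [7] study belief propagation on trees with corrupted leaves. Boudou et al. [8] show that non-affine gradient aggregation fails to preserve monotonicity. We know of no earlier architecture-independent law relating structural robustness, attribute sensitivity and depth.

Our score $\rho_i$ is a recursive version of the criterion behind least median of squares [9]. The upper bound $\lambda_d$ uses the projection median [10, 11], with a recursive median in place of the ordinary one.

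Several tools come from Lipschitz extension theory. The net obstruction in Appendix A.4 is a version of that of Johnson and Lindenstrauss [12]; see [13] for background. Gaining a logarithm by searching for a scale of slow growth is an idea used by Lee and Naor [14]. Extension theorems for finite sets do not directly give Lemma 1, because robustness prescribes a network on a union of subspaces. The linearization in Appendix A.5 follows Lindenstrauss [15], and the role of $\lambda_d$ for selections from convex bodies is classical [16].

Lemma 2 is a quantitative metric form of the Baker–Pixley argument for near-unanimity operations [17]. Large girth is used in a similar way in constraint satisfaction [18]. The invariant norm in Appendix B is modeled on the construction of Rota and Strang [19].

## 6 Conclusion

Withstanding adversarial edges in every layer forces a network to amplify attribute perturbations. For a fixed corruption rate, the unavoidable factor has order $\min\{\sqrt d,\sqrt{L/\log L}\}$, and it tends to $\lambda_d$ at infinite depth. The Soft Center attains the dimension-free rate on all graphs, while stacking an orthogonally equivariant robust estimator costs exponentially more. An implementation of comparable quality in near-linear time remains open.

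## Broader Impact

This work is theoretical. It suggests that defenses against structure attacks should also be evaluated against attribute attacks, particularly in deep models. Our guarantees concern embeddings under an explicit threat model and do not by themselves certify a deployed classifier.

## References

[1] S. Geisler, D. Zügner, S. Günnemann. Reliable graph neural networks via robust aggregation. NeurIPS, 2020.

[2] J. Klicpera, S. Weißenberger, S. Günnemann. Diffusion improves graph learning. NeurIPS, 2019.

[3] S. Geisler et al. Robustness of graph neural networks at scale. NeurIPS, 2021.

[4] L. Chen et al. Understanding structural vulnerability in graph convolutional networks. IJCAI, 2021.

[5] F. Mujkanovic et al. Are defenses for graph neural networks robust? NeurIPS, 2022.

[6] Y. Abbahaddou et al. Bounding the expected robustness of graph neural networks subject to node feature attacks. ICLR, 2024.

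[7] S. B. Hopkins, A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768.

[8] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123.

[9] P. J. Rousseeuw. Least median of squares regression. J. Amer. Statist. Assoc. 79, 1984.

[10] S. Durocher, D. Kirkpatrick. The projection median of a set of points. Comput. Geom. 42, 2009.

[11] R. Basu, B. B. Bhattacharya, T. Talukdar. The projection median of a set of points in $\mathbb R^d$. Discrete Comput. Geom. 47, 2012.

[12] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

[13] A. Naor, Y. Rabani. On Lipschitz extension from finite subsets. arXiv:1506.04398.

[14] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. Invent. Math. 160, 2005.

[15] J. Lindenstrauss. On nonlinear projections in Banach spaces. Michigan Math. J. 11, 1964.

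[16] K. Przesławski, D. Yost. Continuity properties of selectors and Michael's theorem. Michigan Math. J. 36, 1989.

[17] K. A. Baker, A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. 143, 1975.

[18] T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. SIAM J. Comput. 28, 1998.

[19] G.-C. Rota, G. Strang. A note on the joint spectral radius. Indag. Math. 22, 1960.

## A Proof of the depth law

We collect preliminaries in A.1 and prove the two lemmas in A.2 and A.3. Theorem 1 follows in A.4 and A.5.

### A.1 Preliminaries

Call a network *exact* if the supremum in (2) is zero. Let $F$ be robust and $\Lambda$-Lipschitz. By the Arzelà–Ascoli theorem, the maps $\mathbf X\mapsto F(s\mathbf X)/s$ converge locally uniformly along some sequence $s\to\infty$. The limit is exact and $\Lambda$-Lipschitz. We may therefore assume exactness in the lower bounds. Constant inputs then show that $K\ge1$.

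An exact network of depth $L+1$ gives one of depth $L$ by copying each input to $n$ sibling leaves. This does not increase the sensitivity, so $K$ is nondecreasing in $L$.

Let $\operatorname{Med}$ be the $L$-fold stack of the scalar median. It is exact and 1-Lipschitz. Define
$$F(\mathbf X)=d\,\mathbb E_{\mathbf u}\big[\mathbf u\,\operatorname{Med}\big((\langle\mathbf x_i,\mathbf u\rangle)_{i\in\Omega}\big)\big].$$
This network is exact because $d\,\mathbb E[\mathbf u\mathbf u^\top]=\mathbf I$. For every unit vector $\mathbf v$,
$$|\langle F(\mathbf X)-F(\mathbf X'),\mathbf v\rangle|\le d\,\mathbb E|\langle\mathbf u,\mathbf v\rangle|\,\|\mathbf X-\mathbf X'\|_\infty.$$
Hence
$$K(d,L,n,m)\le\lambda_d\le\sqrt d. \tag{7}$$

We will use the extension theorem of Johnson and Lindenstrauss [12]. It states that a 1-Lipschitz map from a subset of $\tau\ge2$ points of any metric space into a Euclidean space extends to the whole space with Lipschitz constant at most $C\sqrt{\log\tau}$.

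### A.2 Proof of Lemma 1

Each $\rho_i$, and hence each $R_j$, is 2-Lipschitz in $\mathbf X$. Since clean sets intersect,
$$\|\mathbf x_i-\mathbf x_l\|\le\rho_i+\rho_l.$$
Thus $H(r)=\operatorname{conv}\{\mathbf x_i:\rho_i\le r\}$ has diameter at most $2r$. Also, $R_1=0$ exactly when $\mathbf X$ is constant on a clean set.

**Bias.** Suppose $R_1>0$. The first-order condition for (5) expresses $\mathbf y_j$ as a convex combination of points with $\rho_i<r_j$, so $\mathbf y_j\in H(2R_j)$. If $\theta_j<1$, then $R_{j+1}<3R_j$. Downward induction in (6) gives
$$\mathbf z_j\in H(2\cdot3^{M-j}R_j). \tag{8}$$

Now let $\|\mathbf x_i-\mathbf c\|\le\delta$ on $S\in\mathcal S$. All scores in $S$ are at most $2\delta$, so $R_1\le2\delta$. For any $i$, the clean set attaining $\rho_i$ meets $S$, so $\|\mathbf x_i-\mathbf c\|\le\rho_i+\delta$. Together with (8), this yields
$$\|t_{\rm SC}(\mathbf X)-\mathbf c\|\le(1+4\cdot3^{M-1})\delta. \tag{9}$$
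If $R_1=0$, the output equals $\mathbf x_i$ for some $i\in S$, and (9) holds as well.

**Reduction to a derivative.** Consider a segment from $\mathbf X$ to $\mathbf X'$. If it contains a point with $R_1=0$, apply (9) on both sides of that point. This gives the Lipschitz bound $1+4\cdot3^{M-1}$ for the pair, which suffices.

Otherwise $R_1>0$ on the whole segment. The objective (5) has a positive definite Hessian in $\mathbf y$. Since $8\beta>1$, its gradient is continuously differentiable in $(\mathbf y,\mathbf X,\rho,r_j)$, where $\rho$ and $r_j$ are treated as free variables. By the implicit function theorem, all $\mathbf y_j$, and hence all $\mathbf z_j$, are Lipschitz along the segment.

Parametrize the segment at unit speed in $\|\cdot\|_\infty$, and denote derivatives by dots. At almost every parameter all these quantities are differentiable, with
$$\|\dot{\mathbf x}_i\|\le1,\qquad|\dot\rho_i|\le2,\qquad|\dot R_j|\le2.$$
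We fix such a parameter.

**One scale.** Suppose that $j=M$ or $\theta_j>0$, and write $r=r_j$ and $\mathbf y=\mathbf y_j$. Then
$$\mu(\rho<r)\le e^\beta\mu(\rho\le r/2). \tag{10}$$
For $j=M$, the right side is at least 1. If $\theta_j>0$, then $r<R_{j+1}$, so the left side is at most $e^{-(M-j)\beta}$, and the right side is at least this number.

Put
$$b_i=(1-\rho_i/r)_+,\qquad\boldsymbol\xi_i=\mathbf x_i-\mathbf y,\qquad w_i=\mu_ib_i^{8\beta}e^{\beta\|\boldsymbol\xi_i\|^2/r^2}.$$
Let $\mathbb E_w$ denote averaging with weights proportional to $w_i$. On the support of $w$ we have $\|\boldsymbol\xi_i\|\le2r$.

We first bound $\mathbb E_w b^{-2}$. Indices with $b_i\ge1/4$ contribute at most 16. By (10), the others contribute at most
$$\frac{4^{2-8\beta}e^{4\beta}\mu(\rho<r)}{2^{-8\beta}\mu(\rho\le r/2)}\le16\Big(\frac{e^5}{256}\Big)^\beta\le16.$$
Therefore $\mathbb E_wb^{-2}\le32$.

Outside the support, $\dot w_i=0$. On the support,
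$$\frac{\dot w_i}{w_i}=h_i-\frac{2\beta}{r^2}\langle\boldsymbol\xi_i,\dot{\mathbf y}\rangle,\qquad h_i=8\beta\frac{\dot b_i}{b_i}+\frac{2\beta\langle\boldsymbol\xi_i,\dot{\mathbf x}_i\rangle}{r^2}-\frac{2\beta\|\boldsymbol\xi_i\|^2\dot r}{r^3}.$$
Since $|\dot r|\le4$ and $|\dot b_i|\le6/r$, we have $|h_i|\le(48+4+32)\beta/(rb_i)$. Consequently,
$$(\mathbb E_wh^2)^{1/2}\le84\sqrt{32}\,\beta/r. \tag{11}$$

Differentiating the first-order condition $\sum_iw_i\boldsymbol\xi_i=\mathbf 0$ gives
$$\mathbf B\dot{\mathbf y}=\mathbb E_w\dot{\mathbf x}+\mathbb E_w[h\boldsymbol\xi],\qquad\mathbf B=\mathbf I+\frac{2\beta}{r^2}\boldsymbol\Sigma,\qquad\boldsymbol\Sigma=\mathbb E_w[\boldsymbol\xi\boldsymbol\xi^\top].$$
For a unit vector $\mathbf v$, the Cauchy–Schwarz inequality shows that
$$\big|\langle\mathbf v,\mathbf B^{-1}\mathbb E_w[h\boldsymbol\xi]\rangle\big|^2\le\mathbb E_wh^2\cdot\mathbf v^\top\mathbf B^{-1}\boldsymbol\Sigma\mathbf B^{-1}\mathbf v\le\mathbb E_wh^2\cdot\max_{s\ge0}\frac{s}{(1+2\beta s/r^2)^2}=\mathbb E_wh^2\cdot\frac{r^2}{8\beta}.$$
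Using (11) and $\|\mathbf B^{-1}\|\le1$, we obtain
$$\|\dot{\mathbf y}_j\|\le1+168\sqrt\beta. \tag{12}$$

**Combining the scales.** From (6),
$$\dot{\mathbf z}_j=\theta_j\dot{\mathbf y}_j+(1-\theta_j)\dot{\mathbf z}_{j+1}+\dot\theta_j(\mathbf y_j-\mathbf z_{j+1}).$$
If $\theta_j\in\{0,1\}$, then $\theta_j$ is at an extremum and $\dot\theta_j=0$. Otherwise $R_{j+1}<3R_j$, so $|\dot\theta_j|\le8/R_j$. In that case (8) also gives $\|\mathbf y_j-\mathbf z_{j+1}\|\le4\cdot3^{M-j}R_j$.

The last term thus has norm at most $32\cdot3^{M-j}$. The bound (12) applies whenever $\dot{\mathbf y}_j$ has a nonzero coefficient. By induction,
$$\|\dot{\mathbf z}_1\|\le1+168\sqrt\beta+32\sum_{j=1}^{M-1}3^{M-j}\le1+168\sqrt\beta+16\cdot3^M.$$
Integrating along the segment proves the lemma. $\square$

### A.3 Proof of Lemma 2

Let $F$ be exact and $\Lambda$-Lipschitz. We assign a subset of $A$, called a list, to each vertex of the tree, starting with $A$ at the root.

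Given a list of size $s$, arrange it in a cycle and put $h=\lfloor\epsilon s\rfloor$. The first child drops the first $h$ entries, the second child drops the next $h$, and so on around the cycle. Since $nh\le ms$, each entry is dropped by at most $m$ children. Hence, for every $a\in A$, the leaves whose lists contain $a$ include a clean set.

The list sizes at successive levels satisfy $s_{l+1}\le(1-\epsilon)s_l+1$. Therefore
$$s_L-1/\epsilon\le(1-\epsilon)^L(|A|-1/\epsilon)<1,$$
and $s_L\le\lceil1/\epsilon\rceil$.

For each leaf $i$, choose a $\gamma$-Lipschitz map $\mathbf x_i:\mathcal M\to\mathbb R^d$ that agrees with $f$ on the list of $i$. The map
$$G(p)=F\big((\mathbf x_i(p))_{i\in\Omega}\big)$$
is $\gamma\Lambda$-Lipschitz. At $p=a\in A$, its inputs equal $f(a)$ on a clean set, so $G(a)=f(a)$. $\square$

### A.4 Sensitivity at finite depth

**Upper bound.** With uniform $\mu$, the clean sets of the tree satisfy (3) for $k=2\epsilon L+3$. Take $M=1+\lfloor\frac13\log_3k\rfloor$. Then $3^M\le3k^{1/3}$ and $M\ge\frac13\log_3k$. By Lemma 1, the Soft Center is exact and has sensitivity at most $C\sqrt{\kappa/\log\kappa}$. Together with (7), this gives $K\le C\Psi$.

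**Lower bound.** If $\epsilon L<\log12$, then $\Psi$ is bounded and $K\ge1$ suffices. Otherwise, let $q\le d$ be the largest positive integer with $(12\sqrt q)^q\le e^{\epsilon L}$. If $q<d$, maximality and $q\le\kappa$ give $\kappa\le Cq\log\kappa$. In either case,
$$\sqrt q\ge c_0\Psi. \tag{13}$$

Put $\eta=1/(4\sqrt q)$. Let $N$ be an $\eta$-net of the unit sphere of $\mathbb R^q\subseteq\mathbb R^d$ with $|N|\le(3/\eta)^q\le e^{\epsilon L}$. Let $\mathcal M=\mathbb R^N$ with the maximum norm, and define $J\mathbf z=(\langle\mathbf z,\mathbf a\rangle)_{\mathbf a\in N}$. Then
$$\tfrac34\|\mathbf z\|\le\|J\mathbf z\|_\infty\le\|\mathbf z\|.$$
So $f(J\mathbf a)=\mathbf a$ defines a $4/3$-Lipschitz map on $J(N)$.

Suppose a robust network has sensitivity $\Lambda$. By the extension theorem quoted in A.1, Lemma 2 applies with $\gamma=C\sqrt{\log(1/\epsilon)}$. After projecting onto $\mathbb R^q$, we obtain a $\Gamma$-Lipschitz map $G:\mathcal M\to\mathbb R^q$ with $\Gamma=\gamma\Lambda$ and, in particular,
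$$\|G(J\mathbf a)-\mathbf a\|\le1/4\qquad(\mathbf a\in N). \tag{14}$$

We show that (14) forces $\Gamma\ge\sqrt q/4$. Mollification preserves the Lipschitz bound and changes (14) by an arbitrarily small amount, so we may assume that $G$ is smooth. For a unit vector $\mathbf z$, comparison with a nearest net point gives $\|G(J\mathbf z)-\mathbf z\|\le1/4+(\Gamma+1)\eta$. Averaging over the sphere,
$$\mathbb E\langle G(J\mathbf z),\mathbf z\rangle\ge\frac12-\frac{\Gamma}{4\sqrt q}. \tag{15}$$

By the divergence theorem, the left side equals $1/q$ times the average of $\operatorname{div}(G\circ J)$ over the unit ball. Write $\partial_{\mathbf a}G$ for the partial derivatives of $G$. Choosing signs in the maximum norm shows that $\sum_{\mathbf a}|\langle\partial_{\mathbf a}G,\mathbf u\rangle|\le\Gamma$ for each unit vector $\mathbf u$. Averaging over $\mathbf u$ gives
$$\operatorname{div}(G\circ J)=\sum_{\mathbf a}\langle\partial_{\mathbf a}G,\mathbf a\rangle\le\sum_{\mathbf a}\|\partial_{\mathbf a}G\|\le\frac{q\,\Gamma}{\lambda_q}.$$
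The left side of (15) is therefore at most $\Gamma\sqrt{\pi/(2q)}$. Since $\frac14+\sqrt{\pi/2}<2$, we get $\Gamma\ge\sqrt q/4$. With (13), this proves Theorem 1(a). $\square$

The argument also covers a network that is defined only on features in the unit ball and has error at most $1/4$ in (2). Compose each leaf map in A.3 with the nearest-point projection onto that ball. The resulting $G$ still satisfies (14), and constant inputs give sensitivity at least $3/4$ in the case $\epsilon L<\log 12$.

### A.5 Sensitivity at infinite depth

By A.1, the limit in Theorem 1(b) exists and is at most $\lambda_d$. The case $d=1$ follows from $K\ge1=\lambda_1$. Let $d\ge2$, and let $\Lambda$ exceed the limit, so that robust $\Lambda$-Lipschitz networks exist at every depth. We show that $\Lambda\ge\lambda_d$.

**Step 1: finitely many convex sets.** Let $\mathcal C$ be a finite family of nonempty compact convex sets in $\mathbb R^d$, with Hausdorff distance $d_H$, and let $\eta>0$. We construct a $(1+\eta)\Lambda$-Lipschitz map $s:\mathcal C\to\mathbb R^d$ with $s(\{\mathbf a\})=\mathbf a$ for all singletons in $\mathcal C$. We may enlarge $\mathcal C$ so that it has at least three members.

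Give the complete graph on $\mathcal C$ the edge lengths $d_H$, and let $\ell_0>0$ be the shortest length. Choose $b>0$ such that all the sets lie in the ball of radius $b$ about the origin. Put $R=b/\eta$ and $\tau=\lceil1/\epsilon\rceil$.

Every finite connected graph has finite connected covers of arbitrarily large girth, because its fundamental group is free and hence residually finite. Take such a cover $\pi:\mathcal M\to\mathcal C$ with girth greater than $\tau|\mathcal C|^{R/\ell_0}$. Lift the edge lengths and give the vertex set $\mathcal M$ the shortest-path metric. Let $A$ be the set of vertices above singletons, and put $f(p)=\mathbf a$ when $\pi(p)=\{\mathbf a\}$.

Consider a nonempty $A'\subseteq A$ with $|A'|\le\tau$. The set $U=\{p:\operatorname{dist}(p,A')\le R\}$ has at most $\tau|\mathcal C|^{R/\ell_0}$ vertices, so it induces a forest. Root each component and choose $\mathbf y(p)\in\pi(p)$ arbitrarily at the root. At every other vertex $p$, let $\mathbf y(p)$ be the point of $\pi(p)$ nearest to the value at its parent. By the definition of $d_H$, the change in $\mathbf y$ along an edge is at most its length. Define
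$$\mathbf x(p)=\big(1-\operatorname{dist}(p,A')/R\big)\,\mathbf y(p)\quad\text{on }U,\qquad\mathbf x(p)=\mathbf 0\quad\text{outside }U.$$
Along any edge of length $\ell$, this map changes by at most $\ell+b\ell/R=(1+\eta)\ell$. It agrees with $f$ on $A'$.

Lemma 2, at a sufficiently large depth, now gives a $(1+\eta)\Lambda$-Lipschitz extension $G$ of $f$. Let $s(Q)$ be the average of $G$ over the fiber $\pi^{-1}(Q)$. The edges between two fibers form a perfect matching, so $s$ has the required properties.

**Step 2: all convex sets.** Consider families containing $\{\mathbf 0\}$, and take $\eta\le1$. The maps from Step 1 satisfy $\|s(Q)\|\le2\Lambda\,d_H(Q,\{\mathbf 0\})$. By Tychonoff's theorem and the finite intersection property, there is a $\Lambda$-Lipschitz map $s$ on all nonempty compact convex sets with $s(\{\mathbf a\})=\mathbf a$ for every $\mathbf a$.

**Step 3: linearization.** Let $\mathcal P$ be the space of polynomials of degree at most $\nu\ge1$ on the unit sphere, with the supremum norm. Write $\ell_{\mathbf z}=\langle\mathbf z,\cdot\rangle$. Since $\mathcal P$ is finite-dimensional, a small $h\in\mathcal P$ is also small in $C^2$. Hence there is $\delta\in(0,1)$ such that $1+\ell_{\mathbf z}+h$ is the support function of a convex body whenever $\|h\|_\infty<\delta$.

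Let $\sigma(\ell_{\mathbf z}+h)$ be the value of $s$ at that body. Hausdorff distance equals the uniform distance between support functions. So $\sigma$ is $\Lambda$-Lipschitz and $\|\sigma(\ell_{\mathbf z}+h)-\mathbf z\|\le2\Lambda$.

Mollify $\sigma$ in $\mathcal P$ at a scale below $\delta/2$. It becomes smooth near every $\ell_{\mathbf z}$, its derivative has norm at most $\Lambda$, and $\sigma(\ell_{\mathbf z})-\mathbf z$ remains bounded. Average the derivative $D\sigma(\ell_{\mathbf z})$ over $\|\mathbf z\|\le r$ and let $r\to\infty$ along a subsequence. The derivative of a bounded function has average $O(1/r)$ on this ball. The limit is thus a linear map $P:\mathcal P\to\mathbb R^d$ with $\|P\|\le\Lambda$ and $P\ell_{\mathbf z}=\mathbf z$.

Averaging over the orthogonal group preserves both properties and makes $P$ equivariant. Spherical harmonics of different degrees form inequivalent irreducible representations of $O(d)$. By Schur's lemma, $P$ vanishes on all degrees other than one. Hence
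$$Ph=d\,\mathbb E[\mathbf u\,h(\mathbf u)].$$
Finally, let $\nu\to\infty$ and approximate $\operatorname{sign}(u_1)$ in $L^1$ by polynomials bounded by 1. This gives $\Lambda\ge d\,\mathbb E|u_1|=\lambda_d$ and proves Theorem 1(b). $\square$

## B Proof of Theorem 2

A nondecreasing, translation equivariant scalar function is 1-Lipschitz for the maximum norm. If $t$ acts coordinate-wise through such functions, all its stacks are 1-Lipschitz for the maximum norm in that basis. This proves sufficiency in (a). For the median in an orthonormal basis, it gives $\Lambda_L\le\sqrt d$.

If $t$ is not Lipschitz, then neither is any stack, because feeding a constant input to each subtree of the root recovers $t$ up to a translation. All claims hold in that case. Assume from now on that $t$ is Lipschitz, and let $F_L$ be its stack, with $F_0$ the identity.

**Attainable velocities.** Let $D_L$ be the set of all derivatives $\frac{d}{ds}F_L(\mathbf X+s\mathbf V)|_{s=0}$ that exist, over all $\mathbf X$ and all $\|\mathbf V\|_\infty\le1$. This set is symmetric, and $D_0$ is the Euclidean unit ball. Lipschitz maps are absolutely continuous on segments, so $\sup_{\mathbf v\in D_L}\|\mathbf v\|=\Lambda_L$.

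By Rademacher's theorem, $t$ is differentiable at almost every $\mathbf Y$. Let $\mathbf J_1,\dots,\mathbf J_n$ be its Jacobian blocks there. Translation equivariance gives $\sum_i\mathbf J_i=\mathbf I$. It also allows any velocity in $D_L$ to be realized at any prescribed output of $F_L$. We do this separately in the $n$ subtrees of the root, with outputs $\mathbf Y$. The chain rule gives
$$\mathbf J_1D_L+\dots+\mathbf J_nD_L\subseteq D_{L+1}. \tag{16}$$
In particular, $D_L\subseteq D_{L+1}$.

**Proof of (a).** Suppose $\Lambda=\sup_L\Lambda_L<\infty$, and let $B$ be the closed convex hull of $\bigcup_LD_L$. Then $B$ is symmetric and lies between the Euclidean balls of radii 1 and $\Lambda$. By (16), $\sum_i\mathbf J_iB\subseteq B$.

Let $h_B$ be its support function, and let $\boldsymbol\phi$ be an extreme point of the polar body $\{h_B\le1\}$. Then
$$\sum_ih_B(\mathbf J_i^\top\boldsymbol\phi)\le1,\qquad\sum_i\mathbf J_i^\top\boldsymbol\phi=\boldsymbol\phi.$$
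The first sum equals 1 by subadditivity, so extremality forces
$$\mathbf J_i^\top\boldsymbol\phi=\alpha_i\boldsymbol\phi\quad\text{with }\alpha_i\ge0. \tag{17}$$
This holds at almost every input. The Lipschitz function $\langle\boldsymbol\phi,t(\mathbf X)\rangle$ therefore depends only on the numbers $\langle\boldsymbol\phi,\mathbf x_i\rangle$, and is nondecreasing in them.

The extreme points span $\mathbb R^d$, so we can choose a basis $\boldsymbol\phi_1,\dots,\boldsymbol\phi_d$ among them. This proves (a). Denote the resulting scalar functions by $t_1,\dots,t_d$.

**Proof of (b).** We may assume $\Lambda<\infty$. Suppose some extreme point has nonzero coefficients on two basis vectors, say $\boldsymbol\phi_1$ and $\boldsymbol\phi_2$. Apply (17) to this point and to the basis, and compare coefficients. This gives $\partial_it_1(\mathbf p)=\partial_it_2(\mathbf p')$ for every $i$ and almost every $(\mathbf p,\mathbf p')\in\mathbb R^n\times\mathbb R^n$.

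By Fubini's theorem, each $\partial_it_1$ is constant almost everywhere. So $t_1$ is affine, and its coefficients sum to one. One outlier can then move $t$ arbitrarily far, a contradiction.

The only extreme points are therefore $\pm\boldsymbol\phi_j$. Hence $B=\{\sum_js_j\mathbf e_j:|s_j|\le1\}$, where $(\mathbf e_j)$ is the dual basis. Since $B$ contains the unit ball, $\|\boldsymbol\phi_j\|\le1$, and so $\|\mathbf e_j\|\ge1$. With independent random signs,
$$\Lambda^2\ge\mathbb E\Big\|\sum_j\pm\mathbf e_j\Big\|^2=\sum_j\|\mathbf e_j\|^2\ge d.$$

**Proof of (c).** Under orthogonal equivariance, $D_L$ is invariant under rotations and under multiplication by scalars in $[0,1]$. It thus contains the open ball of radius $\Lambda_L$. Moreover, $\Lambda_1$ is the supremum of $\|\sum_i\mathbf J_i\mathbf v_i\|$ over differentiability points and over $\|\mathbf v_i\|\le1$. So (16) gives $\Lambda_{L+1}\ge\Lambda_1\Lambda_L$.

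The reverse inequality holds for any composition, and therefore $\Lambda_L=\Lambda_1^L$. Since $\sqrt d>1$, part (b) rules out $\Lambda_1\le1$. $\square$
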